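# About Archimax copulas and the duals of their norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bivariate Archimax copula is built from a norm $\ell$, and the dual norm $\ell^*$ is always admissible too. We show that duality interchanges the two branches of an exact simulation scheme, so that the Kendall's taus of the two associated extreme-value copulas add up to one. In higher dimensions the dual of a stable tail dependence function need not be a stable tail dependence function. If it is, we prove that for some $p\in[1,\infty]$ the average of $|\log(\ell(z)/\|z\|_p)|$ over any $N$ disjointly supported non-zero vectors is at most $KN^{-\kappa}$, with absolute constants $K,\kappa>0$. In particular, such an $\ell$ is within a universal factor of $\|\cdot\|_p$, which is a max-stable counterpart of a theorem of Grothendieck on zonoids. Moreover, a stationary max-stable sequence all of whose finite-dimensional margins have this property is of Gumbel type.

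**Keywords:** Archimax copula, stable tail dependence function, dual norm, Gumbel copula, max-zonoid

**MSC 2020:** 62H05, 60G70, 46B42, 52A21

## 1 Introduction

A stable tail dependence function on $\mathbb R^d$ is a norm of the form $\ell(x)=\mathbb E[\max_i |x_i|S_i]$, where the $S_i$ are non-negative random variables with unit mean. Together with a $d$-monotone generator $\varphi$ it defines the Archimax copula $C_{\varphi,\ell}(u)=\varphi\circ\ell(\varphi^{-1}(u_1),\dots,\varphi^{-1}(u_d))$, see [2,3]. The generator $\varphi(x)=e^{-x}$ gives the extreme-value copulas, among which $\ell=\|\cdot\|_p$ is the Gumbel family.

For $d=2$, the stable tail dependence functions are exactly the norms with $\ell(x,y)=\ell(|x|,|y|)$ and $\ell(1,0)=\ell(0,1)=1$. This description, on which the simulation method of Mai [9] is based, is preserved by passing to the dual norm
$$\ell^*(y)=\max\{\langle x,y\rangle:\ell(x)\le 1\}.$$
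(This is not the "dual D-norm function" $\mathbb E[\min_i|x_i|S_i]$ of [4].) Every bivariate model therefore has a dual. We ask how the two are related, and which models still have a dual when $d\ge3$. We are not aware of earlier work on either question.

Call $\ell$ *dualizable* if both $\ell$ and $\ell^*$ are stable tail dependence functions. All $p$-norms are dualizable. The function $x_1+\max\{x_2,x_3\}$ is not, since its dual $\max\{y_1,y_2+y_3\}$ is not submodular.

Two earlier results set the scene. The first concerns the random vector $(X_\ell,Y_\ell)$ with survival function $(1-\ell)_+$, of which all bivariate Archimax models with norm $\ell$ are scale mixtures. It is simulated in two branches, according to whether it falls on the unit sphere of $\ell$ or inside it. Put $p_{C_\ell}=\mathbb P(\ell(X_\ell,Y_\ell)=1)$.

**Theorem 1.1.** (Mai [9, Theorem 2.2]) *Write $\ell(x,y)=2\,\mathbb E[\max\{Qx,(1-Q)y\}]$ with $Q\in[0,1]$, and let $V\sim\mathcal U[0,1]$ be independent of $Q$. Then*
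$$1-p_{C_\ell}=\mathbb P\Big(\ell\Big(\frac V{2Q},\frac V{2(1-Q)}\Big)<1\Big).$$

The second comes from convex geometry. Molchanov [10] identified stable tail dependence functions with the support functions of normalized *max-zonoids*, so we are asking for max-zonoids whose polars are max-zonoids. For ordinary zonoids this question is classical. By Grothendieck's theorem, a zonoid whose polar is a zonoid is within a universal factor of an ellipsoid [12, Corollary 2.7]. It need not be an ellipsoid [15], and the factor does not tend to one as $d\to\infty$ [14]. The latter fact rests on the following result, which we use only in Example 5.2.

**Theorem 1.2.** (Ryabogin and Zvavitch [14, Sections 3–4]) *Let $\Gamma$ be centered normal with variance $\pi/2$ and let $\ell_0(x,y)=\mathbb E|x\Gamma+y|$, so that $\ell_0(1,y)=e^{-y^2/\pi}+y\operatorname{erf}(y/\sqrt\pi)$. Then $\ell_0^*(x,y)=\mathbb E[\ell_0(\Sigma x,y)]$ for some positive random variable $\Sigma$.*

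Our main result, Theorem 4.6, shows that for max-zonoids the $p$-norms take over the role of the ellipsoids. For every dualizable $\ell$ there is a $p\in[1,\infty]$ such that
$$\frac1N\sum_{j=1}^N\Big|\log\frac{\ell(z_j)}{\|z_j\|_p}\Big|\le K N^{-\kappa}\tag{1}$$
for all non-zero $z_1,\dots,z_N$ with disjoint supports, where $K,\kappa>0$ are absolute constants. The case $N=1$ is the analogue of Grothendieck's theorem. For large $N$, it says that most of any $N$ disjoint margins are almost exactly Gumbel. Exact characterizations of the Gumbel family by other properties are given in [5,13]. The estimate (1) assumes neither symmetry nor smoothness, and it is uniform in the dimension.

Section 2 introduces a parameterization adapted to duality. Section 3 treats the bivariate case and Section 4 proves (1). Section 5 gives consequences and examples, and Section 6 concludes.

## 2 A joint parameterization of $\ell$ and $\ell^*$

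Arguments of norms and weight vectors are non-negative from now on, and $|w|=\sum_i w_i$ is the *mass* of $w$. Products, quotients, logarithms, $\vee$ and $\wedge$ act componentwise on the relevant support. Vectors are *disjoint* if their supports are.

For a stable tail dependence function, let $\mu$ be the product of $\mathbb P$ and Lebesgue measure on $(0,\infty)$, and let $E_x=\{(\omega,t):\max_i x_iS_i(\omega)>t\}$. Then
$$\ell(x)=\mu(E_x),\qquad E_{x\vee y}=E_x\cup E_y,\qquad E_{x\wedge y}\subset E_x\cap E_y.\tag{2}$$
In particular, $\ell$ is submodular: $\ell(x\vee y)+\ell(x\wedge y)\le\ell(x)+\ell(y)$. Define
$$\Psi(w)=\max_{x\ge0}\{\langle w,\log x\rangle-\ell(x)\}.\tag{3}$$
By strict concavity there is a unique maximizer $x(w)$ with the same support as $w$. We write $x^*(w)$ for the maximizer belonging to $\ell^*$.

Part (a) below is Lozanovskii's factorization [8], and $\Psi$ is a version of the entropy of a norm used in [11]. The lower bound in (c) is Topkis' monotonicity argument [16], compare also "competition monotonicity" in [7]. The upper bound is where dualizability first enters.

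**Lemma 2.1.** (Factorization and monotonicity) *Let $\ell$ be dualizable.*

*(a) For $t>0$, $x(tw)=t\,x(w)$. Moreover, $\ell(x(w))=\ell^*(x^*(w))=|w|$ and $x(w)\,x^*(w)=|w|\,w$.*

*(b) For $z\ne0$, $\log\ell(z)=\max_w\langle w,\log z-\log x(w)\rangle$, where $w$ ranges over the probability vectors supported in the support of $z$.*

*(c) If $w\le v$ and $w_i>0$, then*
$$1\le\frac{x_i(v)}{x_i(w)}\le\frac{v_i\,|v|}{w_i\,|w|}.\tag{4}$$

*(d) If $w\ge0$ and $w+v\ge 0$, then $\Psi(w+v)-\Psi(w)=\int_0^1\langle v,\log x(w+tv)\rangle\,dt$.*

**Proof.** (a) Let $w\neq0$. Rescaling $x$ in (3) gives homogeneity and $\ell(x(w))=|w|$. By the first-order condition, $y=w/x(w)$ satisfies $\langle y,z\rangle\le\ell(z)$ for all $z$, with equality at $x(w)$. Thus $\ell^*(y)=1$. The function $z\mapsto\langle w,\log z\rangle-\langle x(w),z\rangle/|w|$ dominates the objective (3) for $\ell^*$. It is maximal at $z=|w|y$, where the two agree. Hence $x^*(w)=|w|y$.

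(b) Jensen's inequality gives $\langle w,\log(z/x(w))\rangle\le\log\langle x^*(w),z\rangle\le\log\ell(z)$. If $\ell(z)=1$, choose $y\geq 0$ with $\ell^*(y)=\langle y,z\rangle=1$ and put $w=yz$. The domination argument from (a) shows that $x(w)=z$ on the support of $w$, so equality is attained.

(c) Replace the pair $x(w),x(v)$ by $x(w)\wedge x(v),\,x(w)\vee x(v)$. By $w\le v$ and submodularity, the sum of the objectives for $w$ and $v$ does not decrease. Uniqueness gives $x(w)\le x(v)$. Likewise $x^*(w)\le x^*(v)$, which by (a) is the upper bound.

(d) As a finite-valued supremum of affine functions, $\Psi$ is convex and continuous on closed segments. For $0<t<1$ the integrand is a subgradient of $t\mapsto\Psi(w+tv)$. $\square$

## 3 Duality in the bivariate case

Let $d=2$. For $0<t<1$ write $(\xi(t),\zeta(t))=x(t,1-t)$ and $(\xi^*(t),\zeta^*(t))=x^*(t,1-t)$.

**Lemma 3.1.** (Correspondence between $\ell$ and $\alpha_\ell$) *The formulas*
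$$\xi(t)=\exp\Big(-\int_t^1\frac{\alpha_\ell(r)}r\,dr\Big),\qquad \zeta(t)=\exp\Big(-\int_0^t\frac{\alpha_\ell(r)}{1-r}\,dr\Big)\tag{5}$$
*define a bijection between bivariate stable tail dependence functions and measurable functions $\alpha_\ell:(0,1)\to[0,1]$ modulo null sets. Moreover, $\alpha_{\ell^*}=1-\alpha_\ell$.*

**Proof.** We have $\xi\xi^*=t$ and $\zeta\zeta^*=1-t$, and all four functions are at most one. Hence $\xi(1-)=\zeta(0+)=1$. By (4), $\xi^*(t)=1/x_1(1,(1-t)/t)$ is non-decreasing. In the same way $\xi$ is non-decreasing, while $\zeta$ and $\zeta^*$ are non-increasing. All four logarithms are therefore locally Lipschitz, and $(\log\xi)'=\alpha/t$ and $(\log\xi^*)'=(1-\alpha)/t$ for some $\alpha$ with values in $[0,1]$. Since $r\mapsto t\log\xi(r)+(1-t)\log\zeta(r)$ is maximal at $r=t$, we get $(\log\zeta)'=-\alpha/(1-t)$. This proves (5). By Lemma 2.1(b), $\alpha$ determines $\ell$.

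Conversely, given $\alpha$, define $\xi,\zeta$ by (5), and define $\xi^*,\zeta^*$ by (5) with $1-\alpha$. Then $\ell(u,v)=\sup_t\{u\xi^*(t)+v\zeta^*(t)\}$ is a stable tail dependence function, and
$$(\xi^*)'=\frac{1-\alpha}{\xi},\qquad(\zeta^*)'=-\frac{1-\alpha}{\zeta}.\tag{6}$$
By (6), the supremum defining $\ell(\xi(r),\zeta(r))$ is attained at $t=r$ and equals one. The domination argument of Lemma 2.1(a) now gives $x(r,1-r)=(\xi(r),\zeta(r))$. $\square$

**Theorem 3.2.** (Joint exact simulation for $\ell$ and $\ell^*$) *Let $T,U,V\sim\mathcal U[0,1]$ be independent, and evaluate $\xi,\zeta,\xi^*,\zeta^*$ at $T$. Put*
$$\big((X_\ell,Y_\ell),(X_{\ell^*},Y_{\ell^*})\big)=\begin{cases}\big((\xi,\zeta),\,V(\xi^*,\zeta^*)\big),&\text{if }U\le\alpha_\ell(T),\\ \big(V(\xi,\zeta),\,(\xi^*,\zeta^*)\big),&\text{if }U>\alpha_\ell(T).\end{cases}$$
*The two vectors have survival functions $(1-\ell)_+$ and $(1-\ell^*)_+$. Almost surely, exactly one of them lies on its unit sphere, so that*
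$$p_{C_\ell}=\int_0^1\alpha_\ell(t)\,dt=1-p_{C_{\ell^*}}.$$

**Proof.** By Lemma 3.1 it suffices to treat $\ell$. Fix $u,v>0$. By (6), for almost all $t$,
$$\mathbb P(X_\ell>u\mid T=t)=1_{\{\xi(t)>u\}}\Big(1-\frac{(1-\alpha_\ell(t))u}{\xi(t)}\Big)=\frac{d}{dt}\big(t-u\xi^*(t)\big)_+,$$
and similarly $\mathbb P(Y_\ell>v\mid T=t)=-\frac d{dt}(1-t-v\zeta^*(t))_+$. The function $u/\xi-v/\zeta$ is continuous and non-increasing. The event $\{X_\ell>u,Y_\ell>v\}$ reduces to $\{X_\ell>u\}$ where this function is non-negative, and to $\{Y_\ell>v\}$ where it is non-positive.

If the function vanishes at some $t_0$, then $(u,v)=\ell(u,v)\,(\xi(t_0),\zeta(t_0))$, and the event has probability
$$(t_0-u\xi^*(t_0))_++(1-t_0-v\zeta^*(t_0))_+=(1-\ell(u,v))_+.$$
If it is positive throughout, the probability is $(1-u)_+$. In that case $u\le\ell(u,v)\le u/\xi(t)\to u$ as $t\to1$, so the claim holds again. The remaining case is symmetric. $\square$

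For a single smooth norm this is the scheme of [2], with its angular variable transformed to a uniform one. The new point is the coupling with the dual. Notice that the componentwise product of the two vectors is $V(T,1-T)$, whatever $\ell$ is.

Let $A_\ell(z)=\ell(z,1-z)$. By [6], Kendall's tau of the extreme-value copula is
$$\tau_\ell=\int_0^1\frac{z(1-z)}{A_\ell(z)}\,dA_\ell'(z)=\mathbb E\Big[\frac{2Q(1-Q)}{A_\ell(1-Q)}\Big],$$
which equals $1-p_{C_\ell}$ by Theorem 1.1. Consequently, for every bivariate $\ell$,
$$\tau_\ell+\tau_{\ell^*}=1.$$

**Example 3.3.** (Gumbel and Cuadras-Augé families) For $\ell=\|\cdot\|_p$ we have $\alpha_\ell\equiv1/p$, and the last identity is Hölder's relation $1/p+1/q=1$. The Cuadras-Augé norm $\max\{x,y\}+(1-\theta)\min\{x,y\}$ has dual $\max\{x,y,(x+y)/(2-\theta)\}$, which is the two-atom norm of [9, Example 4.4]. Their taus are $\theta/(2-\theta)$ and $(2-2\theta)/(2-\theta)$.

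## 4 Dualizable norms in arbitrary dimension

Throughout this section $\ell$ is dualizable, and the coordinates are labeled $0,\dots,d-1$.

The proof of (1) rests on the negative definiteness of $\ell$ with respect to $\vee$, see [10, Section 6]. Applied to both $\ell$ and $\ell^*$, it gives two inequalities whose sum is almost an equality. We deduce that $x_0(te_0+a)$ depends on $a$ essentially only through $|a|$, for most members $a$ of any large disjoint family. It follows that $\Psi$ behaves like the function of a $p$-norm when such an $a$ is split in two. The errors are summable under repeated splitting.

### 4.1 Approximate factorizations

Let $z$ have the same support as $w$, and call $z^*=|w|w/z$ its *partner*. With $\|f\|_w^2=\sum_iw_if_i^2$, put
$$\Delta(w,z)=\ell(z)+\ell^*(z^*)-2|w|,\qquad\delta(w,z)=\|\log z-\log x(w)\|_w.$$
For $L\ge1$, call $z$ *$L$-tame* if for every $i$ in the support there are $v,v'$ with
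$$|v|,|v'|\le|w|,\qquad v_i,v_i'\le Lw_i,\qquad z_i\le x_i(v),\qquad z_i^*\le x_i^*(v').$$

**Lemma 4.1.** (Comparison of $\Delta$ and $\delta$)

*(a) We have $\delta^2\le\Delta$, and both $\ell(z)$ and $\ell^*(z^*)$ are at least $|w|-\sqrt{|w|}\,\delta$.*

*(b) If $z$ is $L$-tame, then $\Delta\le4\gamma|w|+6L\gamma^{-3}\delta^2$ for all $\gamma\in(0,1]$.*

**Proof.** (a) Put $f=\log z-\log x(w)=\log x^*(w)-\log z^*$. Pairing with $x^*(w)/|w|$ and $x(w)/|w|$ gives $\ell(z)\ge\sum w_ie^{f_i}$ and $\ell^*(z^*)\ge\sum w_ie^{-f_i}$. Now use $e^t+e^{-t}-2\ge t^2$, $e^t\ge1+t$ and Cauchy–Schwarz.

(b) Call $i$ bad if $f_i>\gamma$. The bad coordinates have $w$-mass at most $\delta^2/\gamma^2$. Obtain $w^+$ from $w$ by multiplying them by $L/\gamma$. For bad $i$, take $v$ from the definition of tameness and put $\bar w=w^+\vee(v/\gamma)$. Then $\bar w_i=w_i^+$ and $|\bar w|\le(1+1/\gamma)|w^+|$, so (4) gives
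$$z_i\le\gamma\,x_i(v/\gamma)\le\gamma\,x_i(\bar w)\le(1+\gamma)\,x_i(w^+).$$
For all other $i$ we have $z_i\le e^\gamma x_i(w)\le e^\gamma x_i(w^+)$. Hence
$$\ell(z)\le e^\gamma|w^+|\le e^\gamma(|w|+L\gamma^{-3}\delta^2).$$
The same bound holds for $\ell^*(z^*)$, and adding the two proves the claim. $\square$

We now introduce parameters $n\in4\mathbb N$ and $s\ge2$. A quantity is *negligible* if its absolute value is at most $Ks^Kn^{-1/K}$ for an absolute constant $K$. Such bounds are thus uniform in $\ell$, $d$ and all other data. We write $X\approx Y$ if $X-Y$ is negligible.

Negligibility is preserved by sums, products, square roots and multiplication by fixed powers of $s$. Furthermore, suppose that $0\le X\le Ks^K\gamma+\gamma^{-3}\varepsilon$ for all $\gamma\in(0,1/2]$, with $\varepsilon$ negligible. Then $X$ is negligible, as one sees by taking $2\gamma$ to be a small negative power of $n$.

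All random vectors in this section take finitely many values, and primes on them denote independent copies. We say that $Z$ *fits* $W$ if $\mathbb E\Delta(W,Z)\approx0$. By Lemma 4.1(b),
$$|W|\le1+s,\quad Z\text{ always }(1+s)\text{-tame},\quad\mathbb E\,\delta(W,Z)^2\approx0\quad\Longrightarrow\quad Z\text{ fits }W.\tag{7}$$

**Lemma 4.2.** (Exchange of summands) *Let $c$ be fixed with $|c|\le s$. Let $A,B$ be independent random vectors with the same constant mass $b\in\{1/2,1\}$, such that $c,A,B$ are always disjoint. Assume that $A,A'$ are disjoint except with negligible probability, and likewise $B,B'$. Let $z$ (fixed), $U=U(A)$ and $V=V(B)$ have the supports of $c$, $A$ and $B$, and assume that $z+U+V$ fits $c+A+B$. Then:*

*(a) $\mathbb E\big[\|\log z-\log x(c+B+B')\|_c^2\;1_{\{B,B'\text{ disjoint}\}}\big]\approx0$.*

*(b) If $c=0$, then $\mathbb E\ell(y\vee U)\approx\mathbb E\ell(y\vee V)$ for every fixed $y$ with $\ell(y)\le4s$. The same holds with $\ell,U,V$ replaced by $\ell^*$, $U^*=2bA/U$ and $V^*=2bB/V$.*

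**Proof.** Let $m=|c|+2b$, and write the partner of $z+U+V$ as $z^*+U^*+V^*$. Put $\pi_U=\mathbb E[1_{E_U}]$ and $\pi_V=\mathbb E[1_{E_V}]$. By (2) and independence,
$$2\mathbb E\ell(z\vee U\vee V)-\mathbb E\ell(z\vee U\vee U')-\mathbb E\ell(z\vee V\vee V')=\int_{E_z^c}(\pi_U-\pi_V)^2d\mu=:J.$$
The same identity holds for the starred objects, with some $J^*\ge0$. Adding the two gives
$$2\,\mathbb E\Delta(c+A+B,z+U+V)=\mathbb E\Delta_A+\mathbb E\Delta_B+J+J^*,$$
where $\Delta_B=\ell(z\vee V\vee V')+\ell^*(z^*\vee V^*\vee V^{*\prime})-2m$, and $\Delta_A$ is defined analogously.

We always have $\Delta_B\ge-2m$. If $B,B'$ are disjoint, then $\Delta_B=\Delta(c+B+B',z+V+V')\ge0$. The same applies to $\Delta_A$. Hence $\mathbb E|\Delta_A|$, $\mathbb E|\Delta_B|$, $J$ and $J^*$ are all negligible, and (a) follows from Lemma 4.1(a).

Now let $c=0$. By Lemma 4.1(a), both $\mathbb E\ell(V\vee V')$ and its starred version are at least $m$ up to a negligible error. Their sum is $\approx2m$, so each is $\approx m$. In the same way $\mathbb E\ell(U\vee V)\approx m$. Subtracting gives $\int(\pi_U-\pi_V)(1-\pi_V)\,d\mu\approx0$. Therefore
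$$\mathbb E\ell(y\vee U)-\mathbb E\ell(y\vee V)=\int(\pi_U-\pi_V)(1-1_{E_y})\,d\mu\approx\int(\pi_U-\pi_V)(\pi_V-1_{E_y})\,d\mu.$$
The square of the last integral is at most $J\,(\mathbb E\ell(V)+\ell(y))$. This is negligible because $\mathbb E\ell(V)\le\mathbb E\ell(U\vee V)\approx m$. The starred claim is symmetric. $\square$

### 4.2 Comparison with a diffuse random vector

Assume that $d>n^3$. Fix disjoint sets $R_1,\dots,R_n$ of $n^2$ coordinates each, whose union $R$ does not contain $0$. Let $I_k$ be independent and uniform on $R_k$, and put
$$D=\frac1n\sum_{k=1}^ne_{I_k}.$$
Then $D$ and $D'$ overlap with probability at most $1/n$.

We need one concentration estimate. Let $W$, with $|W|\ge1$, be a fixed vector plus at most $n$ independent summands, each of constant mass at most $2/n$. Let $i$ be a coordinate in the support of the fixed vector that no summand touches. Changing one summand changes $\log x_i(W)$ by at most $2/n$, as (4) shows when both outcomes are compared with their maximum. The Efron–Stein inequality [1, Theorem 3.1] gives
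$$\operatorname{Var}(\log x_i(W))\le2/n.\tag{8}$$

**Lemma 4.3.** (A fixed vector only rescales $x(D)$) *Let $c$ vanish on $R$, with $0<|c|\le s$. Define $z_c=\exp\mathbb E[\log x(c+D)]$ on the support of $c$, and $z_c=0$ elsewhere. There is a number $\lambda_c\in[1,1+|c|]$ such that $z_c+\lambda_c\,x(D)$ fits $c+D$.*

**Proof.** Choose $n/4$ disjoint pairs $(k,l)$ of indices in $\{1,\dots,n\}$, and signs $\phi_{kl}$ that depend only on $(I_k,I_l)$. For $0\le h\le1/2$ put
$$H=\frac1n\sum_{(k,l)}\phi_{kl}\,(e_{I_k}-e_{I_l}),\qquad D_h=D+hH.$$
Write $D_h=A+B$, where $A$ is the part in the paired sets $R_k$. Then $A$ and $B$ are independent with mass $1/2$, and $B$ does not depend on $h$.

For $0<t\le1$ let $W=tc+D_h$. On the supports of $c$, $A$ and $B$, respectively, define
$$\log z=\mathbb E[\log x(W)],\qquad\log U=\mathbb E[\log x(W)\mid A],\qquad\log V=\mathbb E[\log x(W)\mid B].$$
The $i$-th entry of $z+U+V$ is a geometric mean of values $x_i(v)$ with $|v|=|W|$ and $v_i=W_i$. The $i$-th entry of its partner is the corresponding geometric mean of the $x_i^*(v)$. So $z+U+V$ is $1$-tame, and by (7) and (8) it fits $W$.

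Apply Lemma 4.2(a) with $tc$ in place of $c$. The vector $x(tc+B+B')$ appearing there does not depend on $h$, and $B,B'$ are disjoint with probability at least $3/4$. Comparing $h$ with $0$ therefore gives
$$\big\|\mathbb E[\log x(tc+D_h)-\log x(tc+D)]\big\|_{tc}\approx0.$$
Since $|\langle c,f\rangle|\le\sqrt{s/t}\,\|f\|_{tc}$, we can integrate over $t\in(0,1]$. Lemma 2.1(d) yields
$$\mathbb E\big[\Psi(c+D_h)-\Psi(D_h)-\Psi(c+D)+\Psi(D)\big]\approx0.\tag{9}$$

We now evaluate (9) by integrating in the direction $H$ instead. On the support of $D$ put $r=\log x(c+D)-\log x(D)$, so that $0\le r\le\log(1+|c|)$ by (4). For $0\le h'\le h$, monotonicity and homogeneity give
$$(1-h)\,x(c+D)\le x(c+D_{h'})\le(1+h)\,x(c+D),$$
and the same holds without $c$. Thus the left side of (9) equals $h\,\mathbb E\langle H,r\rangle+O(h^2)$. As $h\in(0,1/2]$ is arbitrary, $\mathbb E\langle H,r\rangle\approx0$.

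For $i\in R_k$ let $\bar r_i=\mathbb E[r_i\mid I_k=i]$. By (8), $\mathbb E(r_{I_k}-\bar r_{I_k})^2\le8/n$. Choosing $\phi_{kl}$ as the sign of $\bar r_{I_k}-\bar r_{I_l}$, we obtain
$$\frac1n\sum_{(k,l)}\mathbb E|\bar r_{I_k}-\bar r_{I_l}|\approx0.$$
Average this over all choices of the pairs. It follows that the mean of $|\bar r_i-\bar r_j|$ over $i,j\in R$ is negligible, since pairs within the same $R_k$ contribute at most $\log(1+s)/n$.

Let $\log\lambda_c$ be the mean of the $\bar r_i$. As $0\le r\le\log(1+s)$, we get $\mathbb E\|r-\log\lambda_c\|_D^2\approx0$. Together with (8) on the support of $c$, this gives $\mathbb E\,\delta(c+D,z_c+\lambda_cx(D))^2\approx0$.

It remains to check tameness. On the support of $c$ we have geometric means as before. On the support of $D$ the vector equals $x(\lambda_cD)$, and its partner equals $x^*(\lambda_c^*D)$ with $\lambda_c^*=(1+|c|)/\lambda_c\le1+|c|$. So the vector is $(1+s)$-tame, and (7) applies. $\square$

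For $a$ with $a_0=0$, and for $t>0$, define
$$g(a)=\log x_0(e_0+a),\qquad\eta(t)=\mathbb E[g(D/t)].$$
By (4), $0\le g(a)\le\log(1+|a|)$, and $\theta\mapsto g(\theta a)$ is $|a|$-Lipschitz.

**Lemma 4.4.** (Most vectors act through their mass) *Let $a_1,\dots,a_n$ be disjoint probability vectors that vanish on $R\cup\{0\}$. Uniformly in $0<t\le s$,*
$$\frac tn\sum_{j=1}^n\big(g(a_j/t)-\eta(t)\big)^2\approx0.$$

**Proof.** Divide $[1,2]$ into $\lceil n^{1/4}\rceil$ equal intervals, and group the $a_j$ by the interval containing $\lambda_{a_j}$. Groups with fewer than $\sqrt n$ members contain at most $2n^{3/4}$ vectors in total. Their contribution is negligible, because $t\log^2(1+1/t)\le1$.

Let $A$ be uniform on one of the other groups and independent of $D$. Then $A,A'$ overlap with probability at most $n^{-1/2}$. Choose $\lambda$ in the interval of this group, and put $U=z_A$ and $V=\lambda x(D)$. Replacing $\lambda_A$ by $\lambda$ in Lemma 4.3 changes $\Delta$ by at most $3n^{-1/4}$. So $U+V$ fits $A+D$, and Lemma 4.2(b) is available.

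Now let $c=te_0$, $\sigma=\lambda_c/\lambda$ and $\sigma^*=(1+t)/(2\sigma)$. Both $\sigma$ and $\sigma^*$ lie in $[1/2,1+s]$. By Lemma 4.3, $z_c+\sigma V$ fits $c+D$. Its partner is $z_c^*+\sigma^*V^*$, and the single non-zero entries of $z_c$ and $z_c^*$ are at most $1+t$. The partner of $z_c+\sigma U$ with respect to $c+A$ is $z_c^*+\sigma^*U^*$.

Lemma 4.2(b), with $y=z_c/\sigma$ and $y=z_c^*/\sigma^*$, therefore gives
$$\mathbb E\Delta(c+A,z_c+\sigma U)\approx\mathbb E\Delta(c+D,z_c+\sigma V)\approx0.$$
Keeping only coordinate $0$ in $\delta^2\le\Delta$ shows that $t\,\mathbb E(g(A/t)-\eta(t))^2\approx0$. Averaging over the groups completes the proof. $\square$

### 4.3 The main result

For $\beta\in[0,1]$ put $F_\beta(0)=0$ and
$$F_\beta(w)=\Psi(w)+|w|-\beta|w|\log|w|-(1-\beta)\langle w,\log w\rangle.$$
Since $\Psi(w)+|w|=\langle w,\log x(w)\rangle$, this function is homogeneous of degree one. It vanishes on multiples of the $e_i$.

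The *defect* of a disjoint pair $(a,b)$ is $|F_\beta(a+b)-F_\beta(a)-F_\beta(b)|$. If $|a+b|=1$, it equals
$$\big|\Psi(a+b)-\Psi(a)-\Psi(b)+\beta(|a|\log|a|+|b|\log|b|)\big|.\tag{10}$$
In that case (4) shows that $\Psi(a+b)-\Psi(a)-\Psi(b)$ lies between $0$ and $-|a|\log|a|-|b|\log|b|$. So the defect never exceeds $|a+b|\log2$.

**Lemma 4.5.** (Splitting) *There are absolute constants $K_0$ and $\kappa_0\in(0,1]$, and a number $\beta\in[0,1]$ depending only on $\ell$, with the following property. Among any $N$ pairs $(a,b)$ formed from $2N$ disjoint non-zero vectors, at least one has defect at most $K_0N^{-\kappa_0}|a+b|$.*

**Proof.** We may assume that $d\ge2N$ and that $|a+b|=1$ for all pairs. In Steps 1–3 we allow $\beta$ to depend on $N$. All implied constants are absolute.

For an integer $u\ge2$ let $s=u^3$ and $n=4u^M$. If the absolute integer $M\ge2$ is large enough, Lemma 4.4 and Cauchy–Schwarz give, with an absolute constant $K_1$,
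$$\frac1n\sum_{j=1}^n|g(a_j/t)-\eta(t)|\le K_1u^{-5}t^{-1/2},\qquad0<t\le s.\tag{11}$$
Choose $u$ maximal with $2n^3\le N$. If there is no such $u$, then $N$ is bounded and the claim is trivial. Since $d\ge4n^3$, there is room for $R$ and for the coordinates used below.

*Step 1: almost additive functions.* For $a_0=0$ let $\Psi_t(a)=\Psi(te_0+a)-\Psi(te_0)$. Let $a=\sum_ka^{(k)}$ with disjoint summands. Apply Lemma 2.1(d), first in the direction $e_0$, and then in the direction $a$ together with (4). This gives
$$\Psi_t(a)=\Psi(a)+\int_0^tg(a/v)\,dv,\qquad0\le\Psi_t(a)-\sum_k\Psi_t(a^{(k)})\le\frac{|a|^2}t.\tag{12}$$
In particular, $\Psi_{1+h}(a)-\Psi_1(a)=h\,g(a)+O(h^2|a|)$. Using this for $a$ and all $a^{(k)}$ with $h=|a|^{1/2}$, we find
$$g(a)=\sum_kg(a^{(k)})+O(|a|^{3/2}).\tag{13}$$

*Step 2: the shape of $\eta$.* Put $\beta=s\,\eta(s)\in[0,1]$. For $1\le k\le u^2$ let $t=s/k$, and choose disjoint $k$-element sets $\Lambda_1,\dots,\Lambda_n$ outside $R\cup\{0\}$. We use (11) for the vectors $1_{\Lambda_j}/k$, then (13), and then (11) for $k$ families of $n$ unit vectors:
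$$\eta(t)=\frac1n\sum_j\sum_{i\in\Lambda_j}g(e_i/s)+O(t^{-3/2}+u^{-5})=k\,\eta(s)+O(t^{-3/2}+u^{-3}).$$
The function $\eta$ is $1$-Lipschitz in $1/t$. Rounding $1/t$ down to a multiple of $1/s$ thus gives
$$\eta(t)=\beta/t+O(t^{-3/2}),\qquad u\le t\le u^2.\tag{14}$$

*Step 3: regular vectors.* Let $a\ne0$ vanish on $R\cup\{0\}$, and put $\hat a=a/|a|$. Call $a$ *regular* if
$$\int_0^{u^2}|g(\hat a/t)-\eta(t)|\,dt\le2K_1u^{-4}.$$
By (11), every disjoint family of such vectors has fewer than $n$ irregular members. For regular $a$ with $q=|a|\le1$, (14) gives
$$\int_0^ug(a/v)\,dv=q\int_0^{u/q}g(\hat a/t)\,dt=q\int_0^u\eta(t)\,dt-\beta q\log q+O(u^{-1/2}).$$
If $u/q>u^2$, we have used here that $g(\hat a/t)$ and $\beta/t$ both lie in $[0,1/t]$, so that the range $t>u^2$ causes an error of at most $q\log(1/(qu))\le1/u$. By (12),
$$\Psi(a)-\beta|a|\log|a|=\Psi_u(a)-|a|\int_0^u\eta(t)\,dt+O(u^{-1/2}).\tag{15}$$

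At most $n^3+1$ of our pairs meet $R\cup\{0\}$. Fewer than $3n$ of the others have an irregular $a$, $b$ or $a+b$. Since $N\ge2n^3$, some pair remains. By (10), (12) and (15), its defect is $O(u^{-1/2})=O(N^{-\kappa_0})$, where $\kappa_0=1/(6M)$.

*Step 4: one $\beta$ for all $N$.* Denote the value just found by $\beta_N$. For $d<4$ any $\beta$ works. Otherwise let $N_0=\lfloor d/4\rfloor$ and $\beta=\beta_{N_0}$.

For $N\le N_0$, consider $2N_0$ disjoint pairs of the form $(e_i/2,e_j/2)$. Fewer than $N$ of them violate the bound for $(N,\beta_N)$, and fewer than $N_0$ violate the bound for $(N_0,\beta)$. Some pair satisfies both, so (10) gives $|\beta_N-\beta|=O(N^{-\kappa_0})$. Hence $\beta_N$ may be replaced by $\beta$. For $N_0<N\le d/2$ we have $N\le3N_0$, and it suffices to use $N_0$ of the given pairs. $\square$

**Theorem 4.6.** (Dualizable norms are close to $p$-norms) *There are absolute constants $K,\kappa>0$ with the following property. If $\ell$ and $\ell^*$ are both stable tail dependence functions on $\mathbb R^d$, then there is a $p\in[1,\infty]$ such that*
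$$\frac1N\sum_{j=1}^N\Big|\log\frac{\ell(z_j)}{\|z_j\|_p}\Big|\le KN^{-\kappa}$$
*for all $N\ge1$ and all disjoint non-zero $z_1,\dots,z_N$.*

**Proof.** Take $\beta$ from Lemma 4.5, and put $F=F_\beta$, $p=1/(1-\beta)$ and $\kappa=\kappa_0/2$. We claim that every disjoint family $(w_j)$ with $|w_j|\le\theta\le1$ and $\sum_j|w_j|\le1$ satisfies
$$\sum_j|F(w_j)|=O(\theta^\kappa).\tag{16}$$

Split each $w_j$ into two disjoint parts in any way. By Lemma 4.5, fewer than $\lceil\theta^{-1/2}\rceil$ of these splittings have defect above $K_0\theta^\kappa|w_j|$, and each of those has defect at most $\theta\log2$. So the defects add up to $O(\theta^\kappa)$.

Cutting at a median coordinate writes each $w_j$ as the disjoint sum of a multiple of some $e_i$ and two vectors of mass at most $\theta/2$. This takes two splittings, and $F$ vanishes on the first piece. Up to an error $O(\theta^\kappa)$, the sum in (16) is therefore bounded by a sum of the same kind with $\theta/2$ in place of $\theta$. The procedure ends after finitely many rounds, because the supports shrink. Summing the errors $O((2^{-k}\theta)^\kappa)$ over $k\ge0$ proves (16).

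For the norm $\|\cdot\|_p$ and a probability vector $w$, the maximizer in (3) equals $w^{1/p}$ on the support of $w$. Moreover, $F(w)=\langle w,\log x(w)-\log w^{1/p}\rangle$. Lemma 2.1(b), applied to $\ell$ and to $\|\cdot\|_p$, yields probability vectors $v_j$ supported in the support of $z_j$ with
$$|\log\ell(z_j)-\log\|z_j\|_p|\le|F(v_j)|.$$
Now apply (16) to $w_j=v_j/N$ with $\theta=1/N$. $\square$

## 5 Consequences and examples

**Corollary 5.1.** (Three forms of rigidity) *In (a) and (b), let $\ell$ be dualizable and let $p,K,\kappa$ be as in Theorem 4.6.*

*(a) For all $z$, $e^{-K}\|z\|_p\le\ell(z)\le e^K\|z\|_p$.*

*(b) For all $k,N\ge1$, one can delete fewer than $kN$ coordinates so that every remaining $k$-dimensional margin of $\ell$ is within a factor $\exp(KN^{-\kappa})$ of $\|\cdot\|_p$.*

*(c) The finite-dimensional stable tail dependence functions of a stationary max-stable sequence are all dualizable if and only if they all equal $\|\cdot\|_p$ for one $p\in[1,\infty]$.*

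**Proof.** (a) Take $N=1$.

(b) Choose a maximal disjoint family of vectors that have at most $k$ non-zero entries and violate the bound. It has fewer than $N$ members. Delete their supports.

(c) Sufficiency is clear. For necessity, let $p_d$ be the exponent belonging to the first $d$ coordinates. A vector $z\ne0$ supported in the first $k$ coordinates has $\lfloor d/k\rfloor$ disjoint shifts there, all with the same norm. Hence
$$|\log(\ell(z)/\|z\|_{p_d})|\le K\lfloor d/k\rfloor^{-\kappa}.$$
Let $d\to\infty$ along a subsequence on which $1/p_d$ converges. $\square$

Part (c) covers all conditionally iid families of [9, Section 3.1]. Margins of dualizable norms are dualizable, so each such model that is not a $p$-norm has a dual up to some finite dimension and in no higher one.

**Example 5.2.** (Stationarity cannot be dropped) Let $\varepsilon_1,\varepsilon_2,\dots$ be iid unit exponential. For $x\ge0$ and $z\in[0,\infty)^{d-1}$ put
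$$\ell(x,z)=\mathbb E\Big[\max\Big\{x,\ \max_i\frac{z_i}{\sqrt{\pi\varepsilon_i}}\Big\}\Big].$$
The inner maximum is distributed as $\|z\|_2/\sqrt{\pi\varepsilon_1}$. Splitting the expectation at $\varepsilon_1=y^2/\pi$ gives
$$\mathbb E\big[\max\{1,y/\sqrt{\pi\varepsilon_1}\}\big]=e^{-y^2/\pi}+y\operatorname{erf}(y/\sqrt\pi).$$
Thus $\ell(x,z)=\ell_0(x,\|z\|_2)$, with $\ell_0$ from Theorem 1.2. By that theorem,
$$\ell^*(x,z)=\ell_0^*(x,\|z\|_2)=\mathbb E[\ell(\Sigma x,z)].$$
Since $\mathbb E\Sigma=\ell_0^*(1,0)=1$, the norm $\ell$ is dualizable in every dimension. However, $\ell_0(1,y)=1+y^2/\pi+O(y^4)$, so $\ell_0$ is not a $p$-norm.

Hence Corollary 5.1(c) fails without stationarity. By compactness of $[1,\infty]$, the factor in (a) cannot be made to tend to one as $d\to\infty$, and the deletion in (b) is needed.

**Example 5.3.** (The hypothesis must hold exactly) Grothendieck's theorem remains true, with a larger constant, when its hypotheses hold only up to constant factors. Corollary 5.1(a) does not.

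Let $d=k^2$ and $\ell=(1-1/k)\|\cdot\|_\infty+\|\cdot\|_1/k$. Then $\ell^*(y)$ lies between one half of the sum of the $k$ largest entries of $y$ and this sum. With $\nu(t)=\#\{i:y_i>t\}$, the sum equals $\int_0^\infty\min\{k,\nu(t)\}\,dt$. So $\ell^*$ is within a factor two of
$$\int_0^\infty k\big(1-(1-1/k)^{\nu(t)}\big)\,dt,$$
which is the stable tail dependence function generated by iid $S_i\in\{0,k\}$ with unit mean.

On the other hand, $\ell$ is at most $2$ on a vector with $k$ ones and at least $k$ on the vector with $k^2$ ones. If $\ell$ is within a factor $L$ of some $\|\cdot\|_p$, then $k\le Lk^{2/p}\le4L^3$, so $L$ is unbounded in $k$.

## 6 Conclusion and outlook

In dimension two, norm duality acts on all Archimax models. It reflects the function $\alpha_\ell$, exchanges the two simulation branches and replaces $\tau_\ell$ by $1-\tau_\ell$. In high dimension it survives only near the Gumbel family, in the dimension-free sense of (1).

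We have not tracked the constants, and our proof gives a very small $\kappa$. Example 5.2 shows that $\kappa\le1$ is necessary. The best exponent remains open, as does the best factor in Corollary 5.1(a).
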